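# Sharp order and divergence of linear finite elements for Dirichlet control on shape regular triangulations of convex plane domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear-quadratic Dirichlet control problem with control bounds in a smooth convex plane domain. States and controls are approximated by continuous piecewise linear functions on inscribed polygons. Casas and Sokolowski conjectured that the controls converge with order $h$, rather than $h^{1/2}$, without restrictive assumptions on the triangulation. We determine what happens when only a minimum angle condition is imposed. If the state is observed in the whole domain, the $L^2$ error of the control is $O(h^{1/2})$, and in every such domain there are data and shape regular triangulations for which this order is exact. If the state is observed only on a compact subset, the method can diverge. Every such domain has one shape regular family on which the discrete controls, states, and optimal values fail to converge to the continuous ones whenever the optimal control changes sign. The minimum angle in these examples is a very small absolute constant. Order $h$, with no logarithmic factor, holds on shape regular triangulations that are Delaunay or whose boundary edges have length comparable to $h$.

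**Key words.** Dirichlet control, curved domains, finite elements, shape regular triangulations, sharp error estimates, divergence

**AMS subject classifications.** 49J20, 49M25, 65N15, 65N30, 65N50

## 1. Introduction

This paper deals with the numerical approximation of a Dirichlet control problem in a convex domain $\Omega\subset\mathbb R^2$ with boundary $\Gamma$ of class $C^3$. The state is harmonic and the control lies between bounds $\alpha<0<\beta$. The cost consists of the squared $L^2(\Gamma)$ norm of the control and a tracking term with a weight $\chi$; the weight and the target are Hölder continuous. The domain is replaced by an inscribed polygon $\Omega_h$, and linear finite elements of maximal diameter $h$ are used for the state and the control. We ask what can be said about the error if the triangulations are only *shape regular*, that is, if their angles are bounded below while their grading is arbitrary.

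Casas and Sokolowski [6] proved that replacing $\Omega$ by $\Omega_h$, with no further discretization, moves the optimal control by $O(h)$. This order is optimal [4]. From their estimate and the results of [5] for polygons they deduced order $h^{1/2}$ for the fully discrete problem. They conjectured that $h^{1/2}$ can be replaced by $h$ with no restrictive assumption on the triangulation [6, section 1].

For linear-quadratic problems with undiscretized controls, Deckelnick, Günther, and Hinze [8] obtained order $h|\log h|^{1/2}$ on quasi-uniform triangulations, and order $h^{3/2}$ on special ones. The later results for polygons and polyhedra in [1, 13, 16] also assume quasi-uniformity, and those of [17] assume a prescribed grading. We know of no published error estimate or counterexample for this problem under shape regularity alone.

In section 4 we prove that for $\chi\equiv1$ the control error is $O(h^{1/2})$ on all shape regular triangulations. In section 7 we show that this cannot be improved: in every domain as above there are data and shape regular triangulations for which the control error lies between $ch^{1/2}$ and $Ch^{1/2}$.

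If $\chi$ has compact support in $\Omega$, even convergence can be lost. We construct one shape regular family, depending only on $\Omega$, with the following property. Whenever the optimal control takes both signs, the errors of the control and of the observed state stay bounded away from zero, and the discrete optimal values stay below the true one. This happens for a strictly convex problem, for instance on a disk, with a conforming method and exact integration.

We also prove order $h$, for any weight, if the triangulation is shape regular and either is Delaunay or has all its boundary edges of length comparable to $h$. Thus, for the linear-quadratic problem, the conjecture is true if quasi-uniformity is retained and false if only the minimum angle condition is retained. Our problem belongs to the semilinear class of [6], so the negative results apply to that class. The upper bounds are proved only in the linear-quadratic case. We do not estimate the minimum angle of the examples, and we make no claim about meshes generated by a particular refinement algorithm.

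The examples rest on an instability of the discrete harmonic extension. Near $\Gamma$ the adjoint state is almost linear, and linear functions are reproduced on every triangulation. We triangulate a trapezoid so that the deviation from linearity is passed to smaller trapezoids along its base, with its total size multiplied by at least four. Repeating this pattern does not decrease the minimum angle. After enough repetitions, very small oscillating controls have a large effect in the interior.

Thin triangles that impose constraints on finite element functions underlie the divergence examples of Babuška and Aziz [2] and Oswald [15], where the angles degenerate as $h\to0$. Iteration over scales is in the spirit of the singular elliptic measures of Caffarelli, Fabes, and Kenig [3]. Our upper bounds use the superapproximation technique of [14, 9] and a dyadic decomposition like that of [17].

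The paper is arranged in the following way. Sections 2 and 3 introduce the continuous and discrete problems, and section 4 contains the upper bounds. The pattern is built in section 5 and placed along $\Gamma$ in section 6. The lower bounds are proved in section 7.

## 2. Dirichlet control problem

We study the problem

$$
(\mathrm{DP})\quad\begin{cases}\min J(u)=\dfrac12\displaystyle\int_\Omega\chi\,(y_u-y_d)^2\,dx+\frac N2\int_\Gamma u^2\,d\sigma,\\[2mm] u\in L^\infty(\Gamma),\quad \alpha\le u\le\beta\ \text{ a.e. on }\Gamma,\end{cases}
$$

where $y_u$ is the harmonic function in $\Omega$ with boundary values $u$. Two hypotheses are in force throughout.

(D1) $\Omega\subset\mathbb R^2$ is bounded and convex, $\Gamma$ is of class $C^3$, $N>0$, and $-\infty<\alpha<0<\beta<+\infty$.

(D2) $\chi,y_d\in C^{0,1/2}(\bar\Omega)$ and $0\le\chi\le1$.

We write $\|\cdot\|_A$ and $(\cdot,\cdot)_A$ for the norm and product of $L^2(A)$. For $f\in L^2(\Omega)$, let $Gf\in H^2(\Omega)\cap H^1_0(\Omega)$ solve $-\Delta\varphi=f$. Problem (DP) is strictly convex. Its solution $\bar u$, with state $\bar y$, is characterized by

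$$
\bar u=\operatorname{Proj}_{[\alpha,\beta]}\Big(\frac1N\partial_\nu\bar\varphi\Big),\qquad \bar\varphi=G\bar f,\qquad \bar f=\chi(\bar y-y_d);\tag{2.1}
$$

see [6, Theorem 7.2]. Since $\bar y$ is bounded, $\bar\varphi\in W^{2,p}(\Omega)$ for all finite $p$. Hence $\bar u\in C^{0,1/2}(\Gamma)$ and $\bar y\in C^{0,1/2}(\bar\Omega)$. Schauder theory [10] then gives $\bar\varphi\in C^2(\bar\Omega)$, so $\bar u$ is Lipschitz.

*Example 2.1.* Take $f\in C_c^\infty(\Omega)$ with $\int f=0$ and $\int x_1f\ne0$. By Green's formula, $\partial_\nu Gf$ has mean zero and is not identically zero. Scale $f$ so that $u=\partial_\nu Gf/N$ satisfies $\alpha<u<\beta$. Put $y_d=y_u-f$, and let $\chi=1$ on the support of $f$. Then $\bar u=u$ by (2.1). This control takes both signs, and $\bar y=y_d$ near $\Gamma$. We may choose $\chi\equiv1$, or $\chi$ with compact support.

## 3. Control problem (DP$_h$)

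Let $\mathcal T_h$ be a conforming triangulation of a convex polygon $\Omega_h$ with boundary $\Gamma_h$. Write $h_T$ for the diameter of a triangle $T$ and $h=\max h_T$. We assume that all boundary vertices lie on $\Gamma$ and divide it into arcs of length at most $2h$. We also assume that all angles are at least $\theta>0$ and that $h$ is small. The constants $C,c>0$ may depend on $\theta$ and the data, but not otherwise on $\mathcal T_h$.

Let $g_h:\Gamma_h\to\Gamma$ be the bijection that moves the points of each edge along the normal of that edge. By [6, section 4 and (5.9)], its Jacobian is $1+O(h^2)$ and

$$
|g_h(x)-x|\le Ch^2,\qquad|\nu\circ g_h-\nu_h|\le Ch,\qquad\|y\circ g_h-y\|_{\Gamma_h}\le Ch\|y\|_{H^1(\Omega)}.\tag{3.1}
$$

Let $Y_h$ be the space of continuous piecewise linear functions, $Y_{h0}=Y_h\cap H_0^1(\Omega_h)$, and $U_h$ the space of traces of $Y_h$. We denote by $\phi_B$ the nodal basis function of a vertex $B$ and by $I_h$ the nodal interpolation. Put $a(y,z)=\int_{\Omega_h}\nabla y\cdot\nabla z\,dx$.

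A function $z\in Y_h$ is *discrete harmonic* if $a(z,\cdot)$ vanishes on $Y_{h0}$. Let $S_hu$ be the discrete harmonic function with trace $u\in U_h$. The discrete problem is

$$
(\mathrm{DP}_h)\quad\begin{cases}\min J_h(u)=\frac12\|\sqrt\chi\,(S_hu-y_d)\|^2_{\Omega_h}+\frac N2\|u\|^2_{\Gamma_h},\\[1mm] u\in U_h,\quad\alpha\le u\le\beta.\end{cases}
$$

Its solution is $\bar u_h$, and $\bar y_h=S_h\bar u_h$. We shall estimate

$$
E_u=\|\bar u-\bar u_h\circ g_h^{-1}\|_\Gamma,\qquad E_y=\|\sqrt\chi\,(\bar y-\bar y_h)\|_{\Omega_h}.
$$

Two standard estimates need only shape regularity. First, $\|D^2\varphi\|_{\Omega_h}\le\|\Delta\varphi\|_{\Omega_h}$ for $\varphi\in H^2(\Omega_h)\cap H_0^1(\Omega_h)$ by convexity [11], so duality gives

$$
\|r\|_{\Omega_h}\le Ch\|\nabla r\|_{\Omega_h}\quad\text{if }r\in H_0^1(\Omega_h)\text{ and }a(r,\cdot)=0\text{ on }Y_{h0}.\tag{3.2}
$$

Second, let $G_hf\in Y_{h0}$ solve $a(G_hf,z)=(f,z)_{\Omega_h}$ for all $z\in Y_{h0}$. Since $I_hGf\in Y_{h0}$, Céa's lemma gives

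$$
\|\nabla(Gf-G_hf)\|_{\Omega_h}+\|\nabla(I_hGf-G_hf)\|_{\Omega_h}\le Ch\|f\|_\Omega.\tag{3.3}
$$

The variational normal derivative of $G_hf$ is the functional

$$
R_f(v)=a(G_hf,\tilde v)-(f,\tilde v)_{\Omega_h}=-(f,S_hv)_{\Omega_h},\qquad v\in U_h,\tag{3.4}
$$

where $\tilde v\in Y_h$ is any extension of $v$. Let $f_h=\chi(\bar y_h-y_d)$, extended by zero to $\Omega$. For every admissible $v\in U_h$,

$$
J_h'(\bar u_h)(v-\bar u_h)=N(\bar u_h,v-\bar u_h)_{\Gamma_h}-R_{f_h}(v-\bar u_h)\ge0.\tag{3.5}
$$

The interpolant $u_h^*=I_h\bar u$ is admissible. Put $e_h=\bar u_h-u_h^*$ and $\|v\|_*^2=N\|v\|_{\Gamma_h}^2+\|\sqrt\chi S_hv\|^2_{\Omega_h}$. Since $J_h$ is quadratic, (3.5) yields

$$
\|e_h\|_*^2\le-J_h'(u_h^*)e_h,\qquad J_h(\bar u_h)\le J_h(u_h^*)-\tfrac12\|e_h\|_*^2.\tag{3.6}
$$

**Lemma 3.1.** *We have* $\|u_h^*-\bar u\circ g_h\|_{L^\infty(\Gamma_h)}+\|S_hu_h^*-\bar y\|_{\Omega_h}\le Ch$.

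*Proof.* The first term is $O(h)$ because $\bar u$ is Lipschitz. Interpolating a Lipschitz extension of $\bar u$ shows that $\|\nabla S_hu_h^*\|_{\Omega_h}\le C$. Let $y^*$ be the harmonic extension of $u_h^*$ to $\Omega_h$. By (3.2), $\|y^*-S_hu_h^*\|_{\Omega_h}\le Ch$. By (3.1) and the Hölder continuity of $\bar y$, we have $|y^*-\bar y|\le Ch$ on $\Gamma_h$. The maximum principle extends this bound to $\Omega_h$. ∎

## 4. Error estimates for problems (DP$_h$)

A triangulation is *Delaunay* if the two angles opposite each interior edge add up to at most $\pi$.

**Theorem 4.1.** *Assume* (D1), (D2), *and the conditions on $\mathcal T_h$ in section 3.*

(i) *If $\chi\equiv1$, then $E_u+E_y\le Ch^{1/2}$.*

(ii) *Let $\chi$ be arbitrary. If $\mathcal T_h$ is Delaunay, or if all its boundary edges have length at least $\lambda h$ for a fixed $\lambda>0$, then $E_u+E_y\le Ch$. In the second case $C$ also depends on $\lambda$.*

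The proof needs two lemmas. Put

$$
\rho(x)=\operatorname{dist}(x,\Gamma_h),\qquad \Omega(d)=\{x\in\Omega_h:\rho(x)<d\},\qquad \eta=\bar\varphi-I_h\bar\varphi .
$$

Then $|\Omega(d)|\le Cd$, and $|\eta|+h_T|\nabla\eta|\le Ch_T^2$ on each triangle $T$.

**Lemma 4.2.** *With $d_j=2^jh$, every discrete harmonic function $z$ satisfies*

$$
|a(\eta,z)|\le C\sum_{j\ge0}h^2d_j^{-3/2}\|z\|_{\Omega(d_j)}.\tag{4.1}
$$

*Proof.* Choose a Lipschitz partition of unity $1=\kappa_0+\sum_{j\ge5}\kappa_j$ with $|\nabla\kappa_j|\le C/d_j$. Here $\kappa_0$ is supported in $\{\rho\le d_5\}$, and $\kappa_j$ in $\{d_j/2\le\rho\le2d_j\}$ for $j\ge5$. The local inverse inequality $h_T\|\nabla z\|_T\le C\|z\|_T$ gives

$$
|a(\kappa_0\eta,z)|\le Ch^{1/2}\|z\|_{\Omega(d_6)}.
$$

Fix $d=d_j\ge32h$ and put $A=\{d/5\le\rho\le4d\}$. Take smooth cutoff functions $\omega,\tilde\omega$ whose derivatives of order $i\le2$ are $O(d^{-i})$. The function $\omega$ equals one on $\operatorname{supp}\kappa_j$ and is supported in $\{d/4\le\rho\le3d\}$. The function $\tilde\omega$ equals one on $A$ and is supported in $\{d/10\le\rho\le5d\}$. For $\psi$ smooth and $q$ affine on $T$, we have

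$$
\|\nabla(\psi q-I_h(\psi q))\|_T\le Ch_T\big(\|\nabla\psi\|_{L^\infty(T)}\|\nabla q\|_T+\|D^2\psi\|_{L^\infty(T)}\|q\|_T\big).\tag{4.2}
$$

Since $z$ is discrete harmonic,

$$
\|\tilde\omega\nabla z\|^2_{\Omega_h}=a\big(z,\tilde\omega^2z-I_h(\tilde\omega^2z)\big)-2\int_{\Omega_h}\tilde\omega z\nabla\tilde\omega\cdot\nabla z\,dx.
$$

We use (4.2), the inverse inequality, and the bound $\|\tilde\omega\|_{L^\infty(T)}\|\nabla z\|_T\le\|\tilde\omega\nabla z\|_T+Cd^{-1}\|z\|_T$. They show that the right side is at most

$$
Cd^{-1}\|z\|_{\Omega(8d)}\|\tilde\omega\nabla z\|_{\Omega_h}+Cd^{-2}\|z\|^2_{\Omega(8d)}.
$$

Hence

$$
\|\nabla z\|_A\le Cd^{-1}\|z\|_{\Omega(8d)}.\tag{4.3}
$$

Let $\zeta=\kappa_j\eta$, let $\zeta_h\in Y_{h0}$ be its Ritz projection, and put $r=\zeta-\zeta_h$. By (3.2), the $L^2$ norms of $\zeta_h$ and $r$ are $O(h^2d^{1/2})$. Those of their gradients are $O(hd^{1/2})$. From $\zeta=\omega\zeta_h+\omega r$ and the two orthogonality relations we get

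$$
a(\zeta,z)=a\big(\omega\zeta_h-I_h(\omega\zeta_h),z\big)+a\big(r,\omega z-I_h(\omega z)\big)+\int_{\Omega_h}r\,(2\nabla\omega\cdot\nabla z+z\Delta\omega)\,dx.
$$

By (4.2) and (4.3),

$$
|a(\zeta,z)|\le Ch^2d^{1/2}\big(d^{-1}\|\nabla z\|_A+d^{-2}\|z\|_A\big)\le Ch^2d^{-3/2}\|z\|_{\Omega(8d)}.
$$

Summation over $j$ gives (4.1). ∎

**Lemma 4.3.** *Under either hypothesis of Theorem* 4.1(ii), *every discrete harmonic function $z$ satisfies*

$$
\|z\|^2_{\Omega(d)}\le Cd\,\|z\|^2_{\Gamma_h}\qquad\text{for all } d\ge h.\tag{4.4}
$$

*Proof.* Let $H(r)=3dr-r^2/2$ for $0\le r\le3d$, continued as a constant for $r\ge3d$. Put $\psi=H(\rho)$.

*Case 1: the boundary edges have length at least $\lambda h$.* Let $y$ be the harmonic function in $\Omega_h$ with the trace of $z$. Then

$$
a(\psi,y^2)=2a(y,\psi y)-2\int_{\Omega_h}\psi|\nabla y|^2\,dx\le0.
$$

The convex polygon $\Omega_h$ is swept out by the normal segments joining each point to its nearest boundary point. Integration by parts along these segments gives

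$$
a(\psi,y^2)\ge\|y\|^2_{\Omega(3d)}-3d\|y\|^2_{\Gamma_h}.
$$

So $y$ satisfies (4.4). Comparing $z$ with the extension of its trace by zero interior nodal values gives $\|\nabla z\|_{\Omega_h}\le Ch^{-1/2}\|z\|_{\Gamma_h}$. By (3.2), $\|z-y\|_{\Omega_h}\le Ch^{1/2}\|z\|_{\Gamma_h}$, and (4.4) follows.

*Case 2: $\mathcal T_h$ is Delaunay.* Denote the vertices by $x_i$, and let $h_i$ be the length of the shortest edge at $x_i$. If $x_i$ is interior, then for $q\in Y_h$,

$$
a(q,\phi_i)=\sum_jc_{ij}\big(q(x_i)-q(x_j)\big),\qquad c_{ij}\ge0,\qquad\sum_jc_{ij}\le C.
$$

This expression vanishes for affine $q$. Let $l$ be the affine distance to the line through a side nearest to $x_i$. Then $\rho\le l$, with equality at $x_i$. Since $H$ is concave and nondecreasing, $a(I_h\psi,\phi_i)\ge0$. If $\rho(x_i)\le2d$, we have more precisely

$$
a(I_h\psi,\phi_i)\ge\frac12\sum_jc_{ij}\big(\nabla l\cdot(x_j-x_i)\big)^2.
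$$

To bound this sum below, let $\tau$ be a unit vector orthogonal to $\nabla l$. The circumcenters of the two triangles sharing $[x_i,x_j]$ differ by a vector orthogonal to this edge, of length $c_{ij}|x_j-x_i|$. Therefore $\sum_jc_{ij}|\nabla l\cdot(x_j-x_i)|$ is at least the oscillation of $\tau\cdot O$ over the circumcenters $O$ of the triangles at $x_i$.

Every such $O$ satisfies $(O-x_i)\cdot(x_j-x_i)=|x_j-x_i|^2/2$ for the two edges of its triangle at $x_i$. For the triangle whose angle at $x_i$ contains the direction $\pm\tau$, this gives $\pm\tau\cdot(O-x_i)\ge h_i/2$. The oscillation is thus at least $h_i$. By the Cauchy–Schwarz inequality, $a(I_h\psi,\phi_i)\ge ch_i^2$ if $\rho(x_i)\le2d$.

At boundary vertices, $|a(I_h\psi,\phi_i)|\le Cdh_i$. By convexity, $a(I_h(z^2),\phi_i)\le0$ at interior vertices. Since $I_h\psi\in Y_{h0}$ is nonnegative,

$$
0\ge a\big(I_h(z^2),I_h\psi\big)=\sum_iz(x_i)^2\,a(I_h\psi,\phi_i).
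$$

Consequently,

$$
\sum_{\rho(x_i)\le2d}h_i^2z(x_i)^2\le Cd\sum_{x_i\in\Gamma_h}h_iz(x_i)^2,
$$

which implies (4.4). ∎

*Proof of Theorem 4.1.* Put $z=S_he_h$. By Green's formula and $I_h\bar\varphi\in Y_{h0}$,

$$
J_h'(u_h^*)e_h=\big(\chi(S_hu_h^*-\bar y),z\big)_{\Omega_h}+a(\eta,z)+(Nu_h^*-\partial_{\nu_h}\bar\varphi,e_h)_{\Gamma_h}.
$$

The function $q=N\bar u-\partial_\nu\bar\varphi$ is Lipschitz. By (2.1), $q(B)e_h(B)\ge0$ at every boundary vertex $B$. On the two boundary edges at $B$ we have $Nu_h^*-\partial_{\nu_h}\bar\varphi=q(B)+O(h)$. Expanding $e_h$ in the nodal basis, we see that the last term is at least $-Ch\|e_h\|_{\Gamma_h}$. Together with Lemma 3.1, this gives

$$
-J_h'(u_h^*)e_h\le Ch\|e_h\|_*+|a(\eta,z)|.
$$

If $\chi\equiv1$, the right side of (4.1) is at most $Ch^{1/2}\|z\|_{\Omega_h}$. Hence

$$
-J_h'(u_h^*)e_h\le Ch^{1/2}\|e_h\|_*.\tag{4.5}
$$

In case (ii), (4.1) and (4.4) give $|a(\eta,z)|\le Ch\|e_h\|_{\Gamma_h}$, so (4.5) holds with $h$ in place of $h^{1/2}$. Both assertions now follow from (3.6) and Lemma 3.1. ∎

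## 5. Triangulations of a trapezoid

This section does not involve $\Omega$. Let $\hat Q$ be the trapezoid with vertices

$$
(0,0),\qquad(1,0),\qquad P_1=(1,2),\qquad P_0=(0,1).
$$

Its *base* is the side on $\{x_2=0\}$. A *cell of size $\ell$* is a copy of $\hat Q$ obtained by a dilation of ratio $\ell$, a horizontal translation, and possibly a reflection in a vertical line. Functions are copied without changing their values, so Dirichlet integrals are preserved. In this section $a$ denotes the Dirichlet form on $\hat Q$.

A *filling* of a cell is a conforming triangulation in which each of the three sides other than the base is a single edge. Let $y$ be piecewise linear on a filling of a cell $Q$ and zero on the base. Let $p_0$ and $p_1$ be its values at the lower and the higher top vertex. We put

$$
s_Q(y)=p_0,\qquad t_Q(y)=p_1-2p_0,
$$

and call $t_Q(y)$ the *twist* of $y$. The twist of $x_2$ is zero. Integration along vertical lines gives, independently of the filling,

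$$
|s_Q(y)|+|t_Q(y)|\le C\|\nabla y\|_Q.\tag{5.1}
$$

On $\hat Q$ we have $a(x_2,y)=(p_0+p_1)/2$. Hence the least Dirichlet integral among such functions with given $p=(p_0,p_1)$ has the form

$$
\mathcal E_\Lambda(p)=\tfrac16(p_0+p_1)^2+\Lambda(p_1-2p_0)^2,\tag{5.2}
$$

with a number $\Lambda\ge0$ depending on the filling. Indeed, the difference between this quadratic form and $\frac16(p_0+p_1)^2$ has $(1,2)$ in its kernel and is nonnegative at $(1,-1)$. We call the minimizer $z$ for $p=(0,1)$ the *twisted solution*. The minimizer for general $p$ is $p_0x_2+(p_1-2p_0)z$.

On a triangle with an edge in the base, $z=kx_2$ for a constant $k$. This defines a piecewise constant function $k$ on the base. The *force* at a base vertex $B$ other than the two corners is

$$
F_B=-a(z,\phi_B)-\int_0^1k\,\phi_B\,dx_1.\tag{5.3}
$$

Our initial filling $\mathcal F_0$ has the base vertices $(j/4,0)$, $0\le j\le4$. We join $(1/4,0)$ and $(1/2,0)$ to $P_0$, and $(1/2,0)$ and $(3/4,0)$ to $P_1$. Its twisted solution equals $0$, $(2x_1+x_2-1)/3$, and $x_2/2$ in the left, middle, and right parts. A direct computation gives

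$$
a(z,z)=\tfrac{13}{24},\qquad\Lambda=\tfrac38,\qquad F_{(1/2,0)}=-\tfrac7{24}.
$$

**Lemma 5.1.** *For every $M$ there is a filling of $\hat Q$ with $a(z,z)<3/4$ and $\sum_B|F_B|>M$.*

*Proof.* We use two operations.

*Subdivision.* Insert a vertex inside a triangle, or on a base edge, and join it to the vertices of that triangle. The function $z$ is affine on the support of the new basis function. So the right side of (5.3) vanishes for that basis function. The old basis functions change only by multiples of it. Hence $z$, $k$, and the existing forces are unchanged, and a new base vertex has force zero.

*Lifting.* Let $B^-,B,B^+$ be consecutive base vertices, none of them a corner. Put $b^\pm=|B^\pm-B|$, and let $k^\pm$ be the value of $k$ between $B$ and $B^\pm$. Move $B$ upward by $\epsilon$ and add the triangle $B^-B^+B$. For small $\epsilon$ this gives a filling. Let $z_\epsilon$ be its twisted solution.

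The old nodal values define a competitor whose energy tends to $a(z,z)$. The new triangle contributes $(b^-+b^+)z_\epsilon(B)^2/(2\epsilon)$ to the energy, so $z_\epsilon(B)\to0$. Every limit of the nodal values of $z_\epsilon$ is therefore admissible for the old problem and minimizes it. Thus the nodal values and the energy converge to those of $z$.

The equation at the lifted vertex shows that the slope $z_\epsilon(B)/\epsilon$ on the new triangle converges to

$$
k^*=\frac{2F_B+b^-k^-+b^+k^+}{b^-+b^+}.
$$

The integral of $\partial_2\phi_{B^\pm}$ over the new triangle is $-b^\mp/2$. By (5.3), the forces at $B^\pm$ converge to

$$
F_{B^\pm}+\frac{b^\pm}2\,(k^\pm-k^*).\tag{5.4}
$$

All other forces converge to their old values.

Now let $B$ have force $F\ne0$, and let $\delta$ be small. Insert base vertices $B^-$ at distance $3\delta$ to its left and $B^+$ at distance $\delta$ to its right. Lift $B$ by a sufficiently small amount. By (5.4), the slope between $B^-$ and $B^+$ is $F/(2\delta)+O(1)$, and the forces at these vertices are

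$$
-\tfrac34F+O(\delta),\qquad-\tfrac14F+O(\delta).
$$

Next insert base vertices at distance $2\delta$ on both sides of $B^+$, and lift $B^+$ by a sufficiently small amount. This time $k^*=F/(8\delta)+O(1)$, and the two new vertices receive the forces

$$
\tfrac38F+O(\delta),\qquad-\tfrac18F+O(\delta).
$$

We have replaced $F$ by three forces whose absolute values add up to $\frac54|F|+O(\delta)$. The energy and the other forces change by arbitrarily small amounts. Doing this in turn at every vertex with nonzero force multiplies $\sum|F_B|$ by at least $6/5$. Finitely many such rounds, starting from $\mathcal F_0$, prove the lemma. ∎

A *pattern* consists of nonoverlapping cells $Q_1,\dots,Q_m\subset\hat Q$ of a common size $w$, away from the corners of $\hat Q$, and a triangulation of the rest of $\hat Q$. We require that arbitrary fillings of the $Q_i$ complete it to a filling of $\hat Q$. The next result converts forces into twists.

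**Proposition 5.2.** *There is a pattern with $mw\le1/4$ and the following property. Fill all the $Q_i$ with copies of one filling having $\Lambda\le1$. Then the resulting filling of $\hat Q$ also has $\Lambda\le1$, and the twists $\tau_i=t_{Q_i}(\hat z)$ of its twisted solution $\hat z$ satisfy*

$$
\sum_{i=1}^m\tau_i^2\ge4\max_i|\tau_i|>0.\tag{5.5}
$$

*Proof. Step 1. Construction.* Let $\mathcal K$ be given by Lemma 5.1 with $M=7$, and let $z$ be its twisted solution. Call a base vertex *active* if it has a nonzero force. After subdivisions, we may assume that no base edge has two active endpoints and that each active vertex $B$ is the lower endpoint of a vertical edge $BA$.

For a large integer $L$, put

$$
w=L^{-4},\qquad\varepsilon=(Lw)^{1/2}=L^{-3/2},\qquad m_B=2\lceil L|F_B|\rceil.
$$

In the rest of the proof, $\Lambda\in[0,1]$ is the parameter of the filling of the small cells. All constants are independent of $L$ and of that filling.

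At each active vertex $B$, place $m_B$ adjacent cells of size $w$, alternately reflected, on a base interval centered at $B$. Their top vertices $W_0,\dots,W_{m_B}$, ordered from left to right, have heights $w,2w,w,\dots,2w,w$. Join all of them to $A$. We call the triangles $AW_iW_{i+1}$ *needles*.

In the triangles of $\mathcal K$ at $B$ lying to the left of $BA$, replace $B$ by $W_0$. In those to the right, replace it by $W_{m_B}$. The vertices move by $O(\varepsilon^2)$, so these displaced triangles are nondegenerate, uniformly for large $L$.

It remains to treat the two base triangles at $B$. Let $T=BB'P$ be the right one, with $B'$ on the base; the left one is handled symmetrically. Write $W=W_{m_B}$ and $T'=WB'P$. Let $D$ be the quadrilateral formed by $T'$ and the thin right triangle between $WB'$ and the base.

Fix $\gamma\in(0,1)$ so small that $B+r(1,\gamma)$ is interior to $T$ for $0<r\le|BB'|/2$. Define

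$$
Z_j=W+(2^j-1)w\,(1,\gamma),\quad0\le j\le j_0,\qquad\text{where }\tfrac14|BB'|<2^{j_0}w\le\tfrac12|BB'|.
$$

For large $L$, the points $Z_1,\dots,Z_{j_0}$ are interior to $T'$. Triangulate the part of $D$ above the polygonal line $Z_0\cdots Z_{j_0}B'$ by joining its vertices to $P$. Below this line, draw the vertical segments from the $Z_j$ to the base, and one diagonal in each resulting trapezoid. This produces $O(\log L)$ triangles whose angles are bounded below independently of $L$.

We have defined a pattern with $m=\sum m_B=O(L)$. In particular, $mw\le1/4$ for large $L$.

*Step 2. Nodal estimates.* Let $V$ be the space of piecewise linear functions on the new filling that vanish on the base and are discrete harmonic in every small cell. Each small cell contributes the form (5.2) to the energy. Let $V_0$ be the subspace of functions vanishing at $P_0$ and $P_1$. We write $|v|_1=\|\nabla v\|_{\hat Q}$.

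For $v\in V$, the values at the nonactive vertices of $\mathcal K$ are bounded by $C|v|_1$. To see this, apply the trace and Poincaré inequalities on each displaced or unchanged triangle. On $T'$ we use only that $v$ is affine on the sides $PW$ and $PB'$. This bounds the differences of the vertex values of each triangle. Adjacent triangles of $\mathcal K$ share a nonactive vertex, and $v$ vanishes at the corners of the base, so the assertion follows.

Each needle has area at least $cw$ and a side of length $\sqrt2w$. Thus $|v(W_{i+1})-v(W_i)|$ is at most $C\sqrt w$ times the $L^2$ norm of $\nabla v$ on that needle. Also, $\sum_i(v(W_i)+v(W_{i+1}))^2\le6|v|_1^2$ by (5.2). Hence, at each active vertex,

$$
\max_i|v(W_i)-v(W_0)|\le C\varepsilon|v|_1,\qquad\max_i|v(W_i)|\le CL^{-1/2}|v|_1.\tag{5.6}
$$

*Step 3. An approximate solution.* Define $\tilde z\in V$ as follows. It equals $z$ at the nonactive vertices of $\mathcal K$. On each quadrilateral $D$ it equals $kx_2$, where $k$ is the slope of $z$ on the corresponding triangle $T$. It vanishes at $W_1,\dots,W_{m_B-1}$.

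Then $\tilde z(W_i)=O(w)$ for all $i$. The short side of a needle has slope $\pm1$, while its long sides are almost vertical. So $\nabla\tilde z$ is bounded on the needles, whose total area is $O(\varepsilon^2)$. It follows that

$$
a(\tilde z,\tilde z)=a(z,z)+O(\varepsilon^2)<1
$$

for large $L$. In particular, the new filling has parameter at most one.

Given $v\in V_0$, let $v^*$ be piecewise linear on $\mathcal K$, equal to $v$ at the nonactive vertices and to $v(W_0)$ at each active vertex. We compare $a(\tilde z,v)$ with $a(z,v^*)$.

The needles and the small cells contribute $O(\varepsilon)|v|_1$ to $a(\tilde z,v)$. By Step 2, every displaced triangle other than the triangles $T'$ gives the same contribution as its original, up to $O(\varepsilon)|v|_1$. On a quadrilateral $D$,

$$
\int_D\nabla\tilde z\cdot\nabla v\,dx=k\int_{\partial D}v\,\nu_2\,d\sigma.
$$

Only the two sides ending at $P$ contribute to the last integral. Up to $O(\varepsilon)|v|_1$, it can be replaced by the integral of $v^*\nu_2$ over the two sides of $T$ ending at $P$. Therefore

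$$
\int_D\nabla\tilde z\cdot\nabla v\,dx=\int_T\nabla z\cdot\nabla v^*\,dx+\int_{BB'}kv^*\,dx_1+O(\varepsilon)|v|_1.
$$

Adding the contributions and using (5.3), we find that $e=\hat z-\tilde z\in V_0$ satisfies

$$
a(e,v)=\sum_{B\text{ active}}F_B\,v(W_0^B)+O(\varepsilon)|v|_1\qquad\text{for all }v\in V_0,\tag{5.7}
$$

where $W_0^B$ is the vertex $W_0$ belonging to $B$. Taking $v=e$ and using (5.6) gives $|e|_1\le CL^{-1/2}$.

*Step 4. The twists.* Fix an active vertex $B$. Let $\Phi\in V_0$ equal one at its vertices $W_i$. At the points $Z_j$ of the two adjacent quadrilaterals, let $\Phi$ equal the barycentric coordinate of $W$ in $T'$. Let it vanish at all other vertices of the pattern.

The gradient of $\Phi$ is bounded on the needles, on the displaced triangles other than the $T'$, and above the two polygonal lines. Each triangle below these lines has energy $O(1)$. So the energy of $\Phi$ outside the small cells is $O(\log L)$. Each of the $m_B$ cells at $B$ contributes $\mathcal E_\Lambda(1,1)=\frac23+\Lambda$. In particular, $|\Phi|_1\le CL^{1/2}$.

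By (5.7), $a(e,\Phi)=F_B+O(L^{-1})$. The part of $a(e,\Phi)$ outside the small cells is $O(L^{-1/2}(\log L)^{1/2})$. By (5.6), $e(W_i)=e(W_0)+O(L^{-2})$. Therefore

$$
m_B\big(\tfrac23+\Lambda\big)\,e(W_0)=F_B+o(1)\qquad\text{as }L\to\infty.
$$

Since $\hat z(W_i)=e(W_0)+O(L^{-2})$, the twist in each cell at $B$ is $-e(W_0)+O(L^{-2})$. By the choice of $m_B$, all the small cells satisfy

$$
|\tau_i|=\frac{1+o(1)}{2L(\frac23+\Lambda)}.
$$

Thus, uniformly for $\Lambda\in[0,1]$,

$$
\frac{\sum_i\tau_i^2}{\max_i|\tau_i|}\longrightarrow\frac{\sum_B|F_B|}{\frac23+\Lambda}\ge\frac{21}5.
$$

We fix $L$ large enough, and (5.5) follows. ∎

From now on the pattern is fixed, so $m$ and $w$ are absolute constants. For $n\ge1$, let $\mathcal F_n$ be obtained by filling the cells $Q_i$ with $\mathcal F_{n-1}$. All these fillings have $\Lambda\le1$. Their triangles belong to finitely many similarity classes, so their angles have a common positive lower bound.

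Let $\tau_i^{(n)}$ be the twists in Proposition 5.2 for $\mathcal F_n$, and set

$$
\sigma_i^{(n)}=\frac{\tau_i^{(n)}}{\sum_j(\tau_j^{(n)})^2},\qquad\mu_n^2=\frac1w\sum_i(\tau_i^{(n)})^2,\qquad M_n=\mu_1\cdots\mu_n,
$$

with $M_0=1$. Inequality (5.5) implies $\sum_i\tau_i^2\ge16/m$. Together with (5.1) and $mw\le1/4$, this gives

$$
|\sigma_i^{(n)}|\le\tfrac14,\qquad\sum_i\sigma_i^{(n)}\tau_i^{(n)}=1,\qquad8\le\mu_n\le C.\tag{5.8}
$$

Finally, we define functions $v_n$ on the base of $\hat Q$. Let $v_0$ be the trace of $8(\phi_{(1/4,0)}-\phi_{(3/4,0)})$ in $\mathcal F_0$. For $n\ge1$, let $v_n$ equal $\sigma_i^{(n)}$ times the copy of $v_{n-1}$ on the base of $Q_i$, and zero elsewhere. Then $v_n$ vanishes at the corners, has mean zero, and satisfies

$$
|v_n|\le8\cdot4^{-n},\qquad\|v_n\|_{L^2(0,1)}=M_n^{-1}\|v_0\|_{L^2(0,1)}.\tag{5.9}
$$

## 6. Triangulations of $\Omega$

Let $\Gamma$ be parametrized by arc length by $X$, and put

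$$
\Psi(x_1,x_2)=X(x_1)-x_2\,\nu(X(x_1)).
$$

This is a $C^2$ diffeomorphism from a periodic strip onto a neighborhood of $\Gamma$ in $\bar\Omega$. Its derivative is orthogonal on $\{x_2=0\}$.

Let $\ell=|\Gamma|/(2I)$ with a large integer $I$, and let $n\ge0$. Place alternately reflected cells $Q^1,\dots,Q^{2I}$ of size $\ell$ on the intervals $[(i-1)\ell,i\ell]$, and fill them with $\mathcal F_n$. Complete them to the strip $\{0\le x_2\le2\ell\}$ by adding one right triangle above each low top vertex. Map all vertices by $\Psi$ and join them by straight edges.

The piecewise affine interpolant $\Psi_h$ of $\Psi$ satisfies $|D\Psi_h-D\Psi|\le Ch_T$ on each triangle. It is therefore bi-Lipschitz for small $\ell$, uniformly in $n$. We have thus triangulated the region between two polygons.

The inner polygon has sides of length $2\ell(1+O(\ell))$. We triangulate it by Chew's theorem [7], with $r=3\ell/2$. That theorem applies to a polygon whose vertices are at least $r$ apart and whose sides have lengths in $[r,\sqrt3r]$. It gives a triangulation with no new boundary vertices, edge lengths in $[r,2r]$, and angles at least $\pi/6$.

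We call the resulting triangulation $\mathcal T_{\ell,n}$. For small $\ell$ and all $n$, it satisfies the conditions of section 3 with

$$
\ell\le h\le3\ell,\qquad\theta=\theta_0,
$$

where $\theta_0>0$ is an absolute constant.

We identify cells and functions with their images under $\Psi_h$. The cells $Q^i$ form generation zero, and $\Sigma_h$ denotes their union. The cells of generation $j\le n$ have size $\ell_j=w^j\ell$ and filling $\mathcal F_{n-j}$. On a cell $Q$ of size $\ell_Q$, the derivative $D\Psi_h$ is within $C\ell_Q$ of an orthogonal matrix. So the Dirichlet form and the area and length elements on $Q$ agree with the flat ones up to a relative error $O(\ell_Q)$. All constants below are independent of $n$.

Let $f\in L^2(\Omega)$ and $\varphi_h=G_hf$. For a cell $Q$, write

$$
s_Q=s_Q(\varphi_h),\qquad t_Q=t_Q(\varphi_h),\qquad\epsilon_Q=\ell_Q\big(\|\nabla\varphi_h\|_Q+\|f\|_Q\big).
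$$

Let $\varphi^Q$ have the same values on $\partial Q$ as $\varphi_h$ and be discrete harmonic for the flat Dirichlet form. Thus $\varphi^Q=s_Qx_2/\ell_Q+t_Qz$, where $z$ is the twisted solution in $Q$. Testing the equation of $\varphi_h$ with $\varphi_h-\varphi^Q$ and using Poincaré's inequality gives

$$
\|\nabla(\varphi_h-\varphi^Q)\|_Q\le C\epsilon_Q.
$$

Since $\Lambda\le1$, it follows for small $\ell$ that

$$
\|\nabla\varphi_h\|_Q\le C\big(|s_Q|+|t_Q|+\ell_Q\|f\|_Q\big).\tag{6.1}
$$

If $Q$ has filling $\mathcal F_p$ with $p\ge1$, then (5.1), applied in its subcells $Q_i$, gives

$$
t_{Q_i}=\tau_i^{(p)}t_Q+O(\epsilon_Q),\qquad s_{Q_i}=ws_Q+O(|t_Q|+\epsilon_Q).\tag{6.2}
$$

For a cell $Q$ with filling $\mathcal F_p$, let $v^Q\in U_h$ be the copy of $v_p$ on its base, extended by zero. The next lemma shows that this small control detects the twist of the whole cell.

**Lemma 6.1.** *Every cell satisfies* $|R_f(v^Q)-t_Q|\le C\epsilon_Q$.

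*Proof.* Let $K_p$ be the best constant for cells with filling $\mathcal F_p$. If $y$ is piecewise linear on $\mathcal F_0$ and zero on the base, then

$$
a(y,\phi_{(1/4,0)})=-p_0/4,\qquad a(y,\phi_{(3/4,0)})=-p_1/8.
$$

So the flat Dirichlet product of $y$ with $8(\phi_{(1/4,0)}-\phi_{(3/4,0)})$ is $p_1-2p_0$. By (3.4), $K_0\le C$.

For $p\ge1$, (5.8) and (6.2) give

$$
R_f(v^Q)-t_Q=\sum_i\sigma_i^{(p)}\big(R_f(v^{Q_i})-t_{Q_i}\big)+O(\epsilon_Q).
$$

Moreover, $\sum_i\epsilon_{Q_i}\le w\sqrt m\,\epsilon_Q\le\epsilon_Q$. Hence $K_p\le K_{p-1}/4+C$, and the $K_p$ are bounded. ∎

Let $P^i$ be the top vertex of generation zero above $(i\ell,0)$, and let $k_i$ be $\varphi_h(P^i)$ divided by the height of $P^i$. Then

$$
|t_{Q^i}|=2\ell\,|k_i-k_{i-1}|,\qquad|s_{Q^i}|\le\ell\,(|k_{i-1}|+|k_i|).\tag{6.3}
$$

**Lemma 6.2.** *With $k=-(\partial_\nu Gf)\circ X$, we have*

$$
\sum_i\int_{(i-1)\ell}^{i\ell}\big(|k-k_{i-1}|^2+|k-k_i|^2\big)\,dx_1\le Ch\|f\|^2_\Omega.
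$$

*Proof.* The function $\varphi=(Gf)\circ\Psi$ belongs to $H^2$ of the strip, vanishes on $\{x_2=0\}$, and has $\partial_2\varphi=k$ there. Let $k_i'$ be $\varphi(P^i)$ divided by the height of $P^i$. This is the mean of $\partial_2\varphi$ over the vertical side ending at $P^i$. The scaled trace and Poincaré inequalities on the cells give the assertion with $k_i'$ in place of $k_i$. By (5.1) and (3.3),

$$
\ell\sum_i|k_i-k_i'|^2\le C\ell^{-1}\|\nabla(G_hf-I_hGf)\|^2_{\Omega_h}\le Ch\|f\|_\Omega^2.\qquad∎
$$

**Lemma 6.3.** *Consider any sequence of triangulations $\mathcal T_{\ell,n}$ with $\ell\to0$. Suppose that a sequence of functions $f_h$ converges weakly to $f$ in $L^2(\Omega)$, and that*

$$
\|f_h\|_{\Sigma_h}=o(h^{1/2}),\qquad\sum_i|R_{f_h}(v^{Q^i})|=o(h).\tag{6.4}
$$

*Then $\partial_\nu Gf$ does not change sign on $\Gamma$.*

*Proof.* Let $k_i$ be the numbers associated with $f_h$. By Lemma 6.1, (6.1), and (6.3),

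$$
|k_i-k_{i-1}|\le C\ell\,(|k_{i-1}|+|k_i|)+\delta_i,\qquad\delta_i=C\ell^{-1}|R_{f_h}(v^{Q^i})|+C\|f_h\|_{Q^i}.
$$

There are $O(1/h)$ cells, so (6.4) and the Cauchy–Schwarz inequality give $\sum_i\delta_i\to0$.

By compactness, $\partial_\nu Gf_h\to\partial_\nu Gf$ in $L^2(\Gamma)$. Lemma 6.2 then shows that the step functions with values $k_i$ converge in $L^2$ to $k=-(\partial_\nu Gf)\circ X$. Summing by parts and passing to the limit, we obtain

$$
\Big|\int k\psi'\,dx_1\Big|\le C\int|k|\,|\psi|\,dx_1
$$

for every smooth periodic $\psi$. Hence $k\in H^1$ and $|k'|\le C|k|$ almost everywhere. By Gronwall's inequality, $k$ either vanishes identically or has no zero. ∎

**Lemma 6.4.** *On $\mathcal T_{\ell,n}$,*

$$
\|S_hv\|_{\Omega_h}\le C(1+h^{1/2}M_n)\|v\|_{\Gamma_h}\qquad\text{for all }v\in U_h.
$$

*Proof.* By (3.4), it suffices to bound $R_f(v)$ when $\|f\|_\Omega=1$. Then $\|\nabla\varphi_h\|_{\Omega_h}\le C$. Summing over the cells of generation $j$, put

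$$
\mathsf S_j^2=\ell_j^{-1}\sum_Qs_Q^2,\qquad\mathsf T_j^2=\ell_j^{-1}\sum_Qt_Q^2.
$$

We have $\ell_j^{-1}\sum_Q\epsilon_Q^2\le C\ell_j$. Lemma 6.2 and (6.3) give $\mathsf S_0\le C$ and $\mathsf T_0\le Ch^{1/2}$. From (6.2) and $mw\le1/4$,

$$
\mathsf T_{j+1}\le\mu_{n-j}\mathsf T_j+C\ell_j^{1/2},\qquad\mathsf S_{j+1}\le\tfrac12\mathsf S_j+C\mathsf T_j+C\ell_j^{1/2}.
$$

Since every $\mu_p$ is at least $8$, we get $\mathsf T_j\le Ch^{1/2}M_n8^{j-n}$. Hence

$$
\sum_{j=0}^n(\mathsf S_j+\mathsf T_j)\le C(1+h^{1/2}M_n).
$$

Let $\tilde v$ extend $v$ by zero interior nodal values. It is supported in $\Sigma_h$, and shape regularity gives

$$
\|\tilde v\|^2_{\Omega_h}+\sum_Th_T\|\nabla\tilde v\|_T^2\le C\|v\|^2_{\Gamma_h}.
$$

If $j$ is the last generation with a cell containing $T$, then $h_T\ge c\ell_j$. Thus, by (6.1),

$$
\sum_{T\subset\Sigma_h}h_T^{-1}\|\nabla\varphi_h\|^2_T\le C\sum_{j=0}^n(\mathsf S_j^2+\mathsf T_j^2+\ell_j)\le C(1+h^{1/2}M_n)^2.
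$$

The Cauchy–Schwarz inequality in (3.4) completes the proof. ∎

## 7. Lower bounds for problems (DP$_h$)

We use the triangulations $\mathcal T_{\ell,n}$ with two choices of $n$. Both choices depend only on $\ell$, and in both cases all angles are at least $\theta_0$. Example 2.1 shows that the hypotheses of each of the following theorems can be met in every domain satisfying (D1).

**Theorem 7.1.** *Assume* (D1) *and* (D2). *Suppose that $\chi$ has compact support in $\Omega$ and that $\bar u$ takes both positive and negative values. On the triangulations $\mathcal T_{\ell,n}$ with $n=\lceil\log_2(1/\ell)\rceil$,*

$$
\liminf_{h\to0}E_u>0,\qquad\liminf_{h\to0}E_y>0,\qquad\limsup_{h\to0}J_h(\bar u_h)<J(\bar u).
$$

*Proof. Step 1. Limits of the adjoint states.* Since $J_h(\bar u_h)\le J_h(0)\le C$, both $\|\sqrt\chi\bar y_h\|_{\Omega_h}$ and $\|f_h\|_\Omega$ are bounded, where $f_h=\chi(\bar y_h-y_d)$. By (3.4) and (3.5), every admissible $v$ satisfies

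$$
R_{f_h}(v)\le N(\bar u_h,v-\bar u_h)_{\Gamma_h}-(f_h,\bar y_h)_{\Omega_h}\le C.
$$

By (5.9), the control

$$
v=\frac{\min\{-\alpha,\beta\}}8\,4^n\sum_i\pm v^{Q^i}
$$

is admissible for every choice of signs. Therefore

$$
\sum_i|R_{f_h}(v^{Q^i})|\le C4^{-n}\le Ch^2.
$$

Also, $f_h=0$ on $\Sigma_h$ for small $h$. By Lemma 6.3, $\partial_\nu Gf$ does not change sign for any weak limit $f$ of a subsequence of $\{f_h\}$.

*Step 2. The states.* If $E_y\to0$ along a subsequence, then $f_h\to\bar f$ along it. By (2.1), $\partial_\nu G\bar f$ takes both signs, because $\bar u$ does. This contradicts Step 1.

*Step 3. The controls.* Suppose that $E_u\to0$ along a subsequence. We may also assume that $f_h\rightharpoonup f$. By Step 1, $\partial_\nu Gf$ has one sign. We treat the case $\partial_\nu Gf\le0$; in the other case one uses an arc where $\bar u$ is negative.

Choose an arc on which $\bar u\ge c_0>0$. Let $\mathcal B$ be the set of vertices $X(i\ell)$ on this arc. Their number is comparable to $1/h$. The boundary edges at these vertices have length at least $ch$, because the small cells of the pattern stay away from its corners. Put

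$$
q_h=\sum_{B\in\mathcal B}\bar u_h(B)\phi_B,\qquad q_h^*=\sum_{B\in\mathcal B}\bar u(B)\phi_B\ge0.
$$

Then $\|q_h-q_h^*\|_{\Gamma_h}\le C\|e_h\|_{\Gamma_h}\to0$, and consequently

$$
\liminf\,(\bar u_h,q_h)_{\Gamma_h}=\liminf\,(u_h^*,q_h^*)_{\Gamma_h}>0.\tag{7.1}
$$

The control $\bar u_h-q_h$ is admissible, since $\alpha<0<\beta$. From (3.5), (3.4), and Green's formula,

$$
N(\bar u_h,q_h)_{\Gamma_h}\le R_{f_h}(q_h)=a(G_hf_h-Gf_h,q_h)+(\partial_{\nu_h}Gf_h,q_h)_{\Gamma_h}.
$$

We have $\|\nabla q_h\|_{\Omega_h}\le Ch^{-1/2}$, so the first term on the right is $O(h^{1/2})$ by (3.3). By (3.1) and compactness,

$$
\|\partial_{\nu_h}Gf_h-(\partial_\nu Gf)\circ g_h\|_{\Gamma_h}\to0.
$$

The second term is therefore $((\partial_\nu Gf)\circ g_h,q_h^*)_{\Gamma_h}+o(1)$, and its upper limit is nonpositive. This contradicts (7.1).

*Step 4. The optimal values.* Lemma 3.1 gives $J_h(u_h^*)\to J(\bar u)$. Together with Step 3, it also gives $\liminf\|e_h\|_*>0$. The last assertion follows from (3.6). ∎

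*Remark 7.2.* Take $f$ from Example 2.1 and the triangulations of Theorem 7.1. Lemma 6.3, applied with $f_h=f$, shows that $\sum_i|R_f(v^{Q^i})|\ge ch$ for small $h$. Hence there are $v\in U_h$ with $|v|\le1$ and $|(f,S_hv)_{\Omega_h}|\ge c/h$. So discrete harmonic functions with bounded traces need not stay bounded even when tested against one fixed smooth function of compact support. On quasi-uniform triangulations of polygons and convex polyhedra this is excluded by the weak discrete maximum principle [18, 12].

When $\chi\equiv1$, the tracking term penalizes the boundary layers produced by the controls $v^{Q^i}$, and Theorem 4.1(i) guarantees convergence. Our last result shows that the order obtained there is exact for the control itself.

**Theorem 7.3.** *Assume* (D1), (D2), *and $\chi\equiv1$. Suppose that $\alpha<\bar u<\beta$, that $\bar u$ takes both signs, and that $\bar y=y_d$ on $\Gamma$. Let $n$ be the least integer with $M_n\ge\ell^{-1/2}$. Then, on $\mathcal T_{\ell,n}$ and for all small $h$,*

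$$
ch^{1/2}\le E_u\le Ch^{1/2}.
$$

*Proof.* The upper bound is Theorem 4.1(i). Suppose that $E_u=o(h^{1/2})$ along a subsequence.

By (5.8), $M_n$ is comparable to $h^{-1/2}$ and $n\to\infty$. Lemma 6.4 therefore gives $\|S_hv\|_{\Omega_h}\le C\|v\|_{\Gamma_h}$ for all $v\in U_h$. With Lemma 3.1, we obtain

$$
\|e_h\|_*=o(h^{1/2}),\qquad\|\bar y_h-\bar y\|_{\Omega_h}=o(h^{1/2}).
$$

Thus $f_h\to\bar f$ in $L^2(\Omega)$. Since $\bar f$ is continuous and vanishes on $\Gamma$, we also have $\|f_h\|_{\Sigma_h}=o(h^{1/2})$.

Let $v=\sum_i\pm v^{Q^i}$, with signs chosen so that $R_{f_h}(v)=\sum_i|R_{f_h}(v^{Q^i})|$. By (5.9),

$$
\|v\|_{L^\infty(\Gamma_h)}\to0,\qquad\|v\|_{\Gamma_h}\le Ch^{1/2}.
$$

In particular, $u_h^*+v$ is admissible for small $h$. Inserting it in (3.5) gives

$$
R_{f_h}(v)\le N(e_h,v)_{\Gamma_h}+N(u_h^*,v)_{\Gamma_h}-J_h'(\bar u_h)e_h.
$$

The first term on the right is $o(h)$. For the second, note that $v$ has mean zero on the base of every $Q^i$ in the flat coordinates. On this base the length element is $1+O(h)$, and $u_h^*$ has oscillation $O(h)$. So the second term is $O(h\|v\|_{L^1(\Gamma_h)})=O(h^{3/2})$. For the third, (4.5) gives

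$$
-J_h'(\bar u_h)e_h=-J_h'(u_h^*)e_h-\|e_h\|_*^2\le Ch^{1/2}\|e_h\|_*=o(h).
$$

Both conditions in (6.4) are now satisfied. By Lemma 6.3, $\partial_\nu G\bar f=N\bar u$ does not change sign, contrary to the hypothesis. ∎

## References

[1] T. Apel, M. Mateos, J. Pfefferer, and A. Rösch, *Error estimates for Dirichlet control problems in polygonal domains: quasi-uniform meshes*, Math. Control Relat. Fields, 8 (2018), pp. 217–245.

[2] I. Babuška and A. K. Aziz, *On the angle condition in the finite element method*, SIAM J. Numer. Anal., 13 (1976), pp. 214–226.

[3] L. Caffarelli, E. Fabes, and C. Kenig, *Completely singular elliptic-harmonic measures*, Indiana Univ. Math. J., 30 (1981), pp. 917–924.

[4] E. Casas, A. Günther, and M. Mateos, *A paradox in the approximation of Dirichlet control problems in curved domains*, SIAM J. Control Optim., 49 (2011), pp. 1998–2007.

[5] E. Casas and J.-P. Raymond, *Error estimates for the numerical approximation of Dirichlet boundary control for semilinear elliptic equations*, SIAM J. Control Optim., 45 (2006), pp. 1586–1611.

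[6] E. Casas and J. Sokolowski, *Approximation of boundary control problems on curved domains*, SIAM J. Control Optim., 48 (2010), pp. 3746–3780.

[7] L. P. Chew, *Guaranteed-Quality Triangular Meshes*, Technical Report TR-89-983, Cornell University, Ithaca, NY, 1989.

[8] K. Deckelnick, A. Günther, and M. Hinze, *Finite element approximation of Dirichlet boundary control for elliptic PDEs on two- and three-dimensional curved domains*, SIAM J. Control Optim., 48 (2009), pp. 2798–2819.

[9] A. Demlow, J. Guzmán, and A. H. Schatz, *Local energy estimates for the finite element method on sharply varying grids*, Math. Comp., 80 (2011), pp. 1–9.

[10] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[11] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[12] D. Leykekhman and B. Li, *Weak discrete maximum principle of finite element methods in convex polyhedra*, Math. Comp., 90 (2021), pp. 1–18.

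[13] S. May, R. Rannacher, and B. Vexler, *Error analysis for a finite element approximation of elliptic Dirichlet boundary control problems*, SIAM J. Control Optim., 51 (2013), pp. 2585–2611.

[14] J. A. Nitsche and A. H. Schatz, *Interior estimates for Ritz–Galerkin methods*, Math. Comp., 28 (1974), pp. 937–958.

[15] P. Oswald, *Divergence of FEM: Babuška–Aziz triangulations revisited*, Appl. Math., 60 (2015), pp. 473–484.

[16] J. Pfefferer and B. Vexler, *Numerical analysis for Dirichlet optimal control problems on convex polyhedral domains*, arXiv:2401.02399, 2024.

[17] J. Pfefferer and M. Winkler, *Finite element error estimates for normal derivatives on boundary concentrated meshes*, arXiv:1804.05723, 2018.

[18] A. H. Schatz, *A weak discrete maximum principle and stability of the finite element method in $L_\infty$ on plane polygonal domains. I*, Math. Comp., 34 (1980), pp. 77–91.
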